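\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage[hidelinks]{hyperref}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\bT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\title{\textsc{A short proof of the eigenvalue superposition expansion for Toeplitz matrix-sequences with symmetric simple-loop symbols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
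\maketitle

\begin{abstract}
Let $f,g$ be symmetric simple-loop symbols in the weighted Wiener algebra $W^\al$, with $\al\ge2$ real, and let $h=\frac1{n+1}$. Bogoya and Serra-Capizzano gave expansions of order $\lfloor\al\rfloor$, uniform over the spectrum, for the eigenvalues of the Toeplitz matrices $T_n(f+hg)$ and $T_n(f+h^hg)$. Their argument adapts the simple-loop method step by step.

This note gives a short, self-contained proof under the same hypotheses. We construct exact eigenvectors from one Neumann series, which yields an equation for the eigenvalues. We then verify the expansion by Taylor's formula, without solving that equation. The proof treats $T_n(f+\be g)$ uniformly for $0\le\be\le1$, gives all the coefficients by a recursion, and removes the logarithmic factor from the remainder when $\be=h^h$. A sign misprint in the original integral formulas is corrected.
\medskip

\noindent\textbf{MSC Classes}: Primary 15B05, 47B35. Secondary 15A18, 41A60.
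\end{abstract}

\section{Introduction and Preliminaries}

Subsection~\ref{ssec:prelim} fixes the notation and lists the textbook facts on which we rely. Subsection~\ref{ssec:lit} describes the problem, the earlier work, and the simplifications made here. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} contains two examples and Section~\ref{sec:final} some closing remarks.

\subsection{Preliminaries}\label{ssec:prelim}

Put $\bT=\mathbb R/2\pi\mathbb Z$. A real, even, continuous function $a$ on $\bT$ with Fourier coefficients $\hat a_k$ generates the real symmetric matrices $T_n(a)=[\hat a_{i-k}]_{i,k=1}^n$. Their eigenvalues $\la_j(T_n(a))$ are numbered in nondecreasing order and are bounded in modulus by $\max|a|$. Throughout,
\[
h=\frac1{n+1},\qquad d_{j,n}=\pi jh\qquad(j=1,\dots,n).
\]

For $r\ge0$, the weighted Wiener algebras $W^r=W^r(\bT)$ and $W^r(\bT^2)$ are defined by the norms
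\[
\|u\|_r=\sum_k|\hat u_k|(1+|k|)^r,\qquad \|u\|_r=\sum_{k,l}|\hat u_{k,l}|(1+|k|+|l|)^r .
\]
They are Banach algebras, and Wiener's lemma holds in them: an element without zeros is invertible (see \cite{Gr10}). In any Banach algebra, multiplication, inversion, and the exponential are $C^\infty$ maps. The variables on $\bT^2$ are called $(\si,s)$. It is immediate that
\begin{equation}\label{eq:grad}
\|u\|_{r+1}=\|u\|_r+\|\partial_\si u\|_r+\|\partial_su\|_r,
\end{equation}
and that restriction to the diagonal $\si=s$ is a contraction from $W^r(\bT^2)$ to $W^r$. Applying the inequality $|\e^{\ii t}-\sum_{k\le r}(\ii t)^k/k!|\le2|t|^r$ to each Fourier mode gives Taylor's formula in the form
\begin{equation}\label{eq:taylor}
\Big|c(s+x)-\sum_{k=0}^{\lfloor r\rfloor}c^{(k)}(s)\frac{x^k}{k!}\Big|\le2\|c\|_r|x|^r\qquad(c\in W^r,\ s,x\in\mathbb R).
\end{equation}

Finally, $H$ denotes harmonic conjugation in $\si$. It multiplies $\hat u_{k,l}$ by $-\ii\sgn k$, so that $H\cos k\si=\sin k\si$ for $k\ge0$. If $0<s<\pi$ and $u(\cdot,s)$ is even and $C^1$, the usual integral for the conjugate function becomes
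\begin{equation}\label{eq:pv}
(Hu)(s,s)=\frac{\sin s}{2\pi}\;\mathrm{p.v.}\!\int_0^{2\pi}\frac{u(\si,s)}{\cos\si-\cos s}\dd\si .
\end{equation}
We need \eqref{eq:pv} only to compare our notation with the literature.

\subsection{The Problem and the Literature}\label{ssec:lit}

For a fixed, sufficiently smooth, symmetric simple-loop symbol $a$, the eigenvalues of $T_n(a)$ have the form $a(s)$, where
\begin{equation}\label{eq:phase}
(n+1)s+\eta_a(s)=\pi j+\text{a small remainder}
\end{equation}
and the phase $\eta_a$ comes from a Wiener--Hopf factorization. Equations of this type were obtained in \cite{BGM10} for banded matrices, in \cite{DIK12} for $C^\infty$ symbols, and in \cite{BBGM15} for symbols in $W^\al$ with $\al\ge4$. The paper \cite{BGM17} reaches $\al\ge1$, assuming additional smoothness at the two extrema. Without that assumption, \cite[Theorem 3]{Ba19} treats complex symmetric symbols with $\al\ge2$ and obtains $\lfloor\al\rfloor-1$ correction terms, with remainder $O(d_{j,n}(\pi-d_{j,n})h^{\al-1})$. Such expansions underlie the matrix-less eigensolvers that began with \cite{EGS18}.

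Bogoya and Serra-Capizzano \cite[Theorems 2.1 and 2.2]{BS21} considered the symbols $f+hg$ and $f+h^hg$, which change with the matrix order. Their proof goes through Sections 3--6 of \cite{BGM17} and indicates the necessary changes. It thus rests on uniform bounds for inverses of auxiliary Toeplitz matrices, asymptotics of the first columns of those inverses, unique solvability of \eqref{eq:phase}, and a fixed-point iteration, which is written out for $2\le\al<3$. A later journal article on the same problem is \cite{BGS24}; our statements and comparisons refer to \cite{BS21} only. For $C^\infty$ data, the passage from \eqref{eq:phase} to the expansion was reduced to repeated substitution in \cite[Proposition 3.1]{BBGM18}. As Remark 3.4 there explains, this leaves aside the hard parts: deriving the equation, bounding its remainder, and handling finite smoothness.

Our proof includes these parts and uses no theorem from the papers above. It has three steps.
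\begin{itemize}
\item The divided difference of the symbol lies in one Banach algebra of functions of two variables. This gives all the smoothness and uniformity we need, including at the extrema.
\item One Neumann series produces exact eigenvectors. The intermediate value theorem provides $n$ of them with distinct eigenvalues. No Toeplitz inverse, determinant, or uniqueness argument is required.
\item Equation \eqref{eq:phase} is implicit for $s$, but explicit for $d_{j,n}$. We therefore expand the proposed answer about $s$. All orders then cancel at once, without iteration.
\end{itemize}

Several ingredients are known. The quotient $b_a$ defined below, the phase $\eta_a$, and the encoding of an eigenvector by a polynomial of degree $n+1$ belong to the simple-loop method \cite{BBGM15,BGM17}. The one-variable bound for $b_a(\cdot,s)$ in $W^{\al-2}$ is in \cite[Lemma 4.4]{Ba19}. Exploiting the small Fourier tail of the ratio of the Wiener--Hopf factors goes back to Baxter \cite{Bax63}, and Rambour \cite{Ra21} applied the corresponding Hankel operators to eigenvalues. The splitting into symmetric and skew-symmetric eigenvectors is classical \cite{CB76}. Counting arguments like ours appear in \cite{DIK12} and \cite[Proposition 5.2]{BBGM18}. The recursion \eqref{eq:rec} is a form of ordinary series reversion.

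\section{Main results}\label{sec:main}

Let $\al\ge2$ be real and $m=\lfloor\al\rfloor$. As in \cite{BS21}, a \emph{symmetric symbol in $\SL^\al$} is a real even function $a\in W^\al$ such that
\[
a(0)=0,\qquad a'>0\ \text{ on }(0,\pi),\qquad a''(0)>0>a''(\pi).
\]
If $f,g$ are such symbols, then so is $f+\be g$ for every $\be\ge0$. Set
\[
b_a(\si,s)=\frac{a(\si)-a(s)}{2(\cos s-\cos\si)},\qquad \eta_a(s)=(H\log b_a)(s,s),
\]
\[
\psi(s)=\Big(H\frac{b_g}{b_f}\Big)(s,s),\qquad \varphi(s)=\Big(H\frac{b_g}{b_f+b_g}\Big)(s,s).
\]
We shall see that $\eta_a,\psi,\varphi$ are continuous on $[0,\pi]$ and $C^1$ on $(0,\pi)$, where they are given by \eqref{eq:pv}. The corresponding integrals in \cite{BS21} are printed with $\cos s-\cos\si$ in the denominator, which reverses their sign. This is a misprint: the closed form of $\eta_f$ in \cite[Section 4]{BS21} has the sign used here (see Section~\ref{sec:ex}).

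In the following statements, each $O(h^\al)$ holds for all $n\ge1$ and $1\le j\le n$, with a constant depending only on $\al,f,g$. Expressions containing $\eta'$ are extended to $0$ and $\pi$ by continuity.

\begin{theorem}\label{th:h}
For $\al\ge2$ and symmetric $f,g\in\SL^\al$, there are continuous functions $\Psi_\ell\colon[0,\pi]\to\mathbb R$, determined by $f,g$ through \eqref{eq:coef}, such that
\[
\la_j(T_n(f+hg))=f(d_{j,n})+\sum_{\ell=1}^m\Psi_\ell(d_{j,n})h^\ell+O(h^\al).
\]
The first two are
\[
\Psi_1=g-f'\eta_f,\qquad \Psi_2=\tfrac12f''\eta_f^2+f'\eta_f\eta_f'-f'\psi-g'\eta_f .
\]
\end{theorem}

\begin{theorem}\label{th:hh}
For $\al\ge2$ and symmetric $f,g\in\SL^\al$, there are continuous functions $\Gamma_{\ell,k}\colon[0,\pi]\to\mathbb R$, determined by $f,g$ through \eqref{eq:coef}, such that
\[
\la_j(T_n(f+h^hg))=(f+g)(d_{j,n})+\sum_{\ell=1}^m\sum_{k=0}^\ell\Gamma_{\ell,k}(d_{j,n})h^\ell\log^kh+O(h^\al).
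\]
Those with $\ell\le2$ are
\begin{gather*}
\Gamma_{1,1}=g,\qquad \Gamma_{1,0}=-(f'+g')\eta_{f+g},\qquad \Gamma_{2,2}=\tfrac12g,\\
\Gamma_{2,1}=-(f'+g')\varphi-g'\eta_{f+g},\qquad
\Gamma_{2,0}=\tfrac12(f''+g'')\eta_{f+g}^2+(f'+g')\eta_{f+g}\eta_{f+g}' .
\end{gather*}
\end{theorem}

These are the two main theorems of \cite{BS21}, where the second has the larger remainder $O(h^\al|\log h|^\al)$. We deduce both from one statement with a free parameter. For $0\le\be\le1$ put $a=f+\be g$ and $\eta=\eta_a$, and define $c_\ell=c_\ell(s,\be)$ by
\begin{equation}\label{eq:rec}
c_0=a,\qquad c_\ell=-\sum_{k=1}^\ell\frac{\eta^k}{k!}\,c_{\ell-k}^{(k)}\qquad(1\le\ell\le m),
\end{equation}
where derivatives are taken in $s$. In particular,
\begin{equation}\label{eq:c12}
c_1=-a'\eta,\qquad c_2=\tfrac12a''\eta^2+a'\eta\eta'.
\end{equation}

\begin{theorem}\label{th:unif}
For $\al\ge2$ and symmetric $f,g\in\SL^\al$, each map $\be\mapsto c_\ell(\cdot,\be)$, $0\le\ell\le m$, is $C^\infty$ from $[0,1]$ to $W^{\al-\ell}$. Moreover, uniformly in $\be\in[0,1]$,
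\begin{equation}\label{eq:unif}
\la_j(T_n(f+\be g))=\sum_{\ell=0}^mc_\ell(d_{j,n},\be)h^\ell+O(h^\al).
\end{equation}
\end{theorem}

The coefficients in the first two theorems are
\begin{equation}\label{eq:coef}
\Psi_\ell(s)=\sum_{k=0}^\ell\frac1{k!}\,\partial_\be^kc_{\ell-k}(s,0),\qquad
\Gamma_{\ell,k}(s)=\frac1{k!}\,\partial_t^k\big[c_{\ell-k}(s,\e^t)\big]_{t=0}.
\end{equation}

\section{Proof of the main results}\label{sec:proof}

In passing from $a$ to $b_a$ one loses two derivatives, but only one after multiplication by $\sin s$. Accordingly, put $\om(\si,s)=\sin s$ and consider the Banach space
\[
\cA=\{u\in W^{\al-2}(\bT^2):\ \om u\in W^{\al-1}(\bT^2)\},\qquad
\|u\|_\cA=\|u\|_{\al-2}+\|\om u\|_{\al-1}.
\]
Since $H$ commutes with multiplication by $\om$, it is a contraction on $\cA$.

\begin{lemma}\label{lm:alg}
\textup{(i)} Up to an equivalent norm, $\cA$ is a Banach algebra, and its elements without zeros are invertible.

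\textup{(ii)} If $a\in\SL^\al$ is symmetric, then $b_a$ extends to a strictly positive element of $\cA$, even in each variable, and $a'(s)=2b_a(s,s)\sin s$.
\end{lemma}

\begin{proof}
(i) Let $u,v\in\cA$ and let $\partial$ be either partial derivative. As $W^{\al-1}(\bT^2)\subset C^1$, both $u$ and $v$ are $C^1$ off the lines $\om=0$. There we have
\[
\partial(\om uv)=v\,\partial(\om u)+u\,\partial(\om v)-uv\,\partial\om,\qquad
\partial(\om u^{-1})=2u^{-1}\partial\om-u^{-2}\partial(\om u),
\]
the second identity being for $u$ without zeros. The right sides belong to $W^{\al-2}(\bT^2)$, by Wiener's lemma in the second case. They are thus continuous, as are $\om uv$ and $\om u^{-1}$, so the identities extend to all of $\bT^2$. Now \eqref{eq:grad} gives $\|uv\|_\cA\le C\|u\|_\cA\|v\|_\cA$ and $u^{-1}\in\cA$.

(ii) With $x=(\si+s)/2$ and $y=(\si-s)/2$, we have
\[
b_a=-\sum_{k\ge1}\hat a_kU_k,\qquad
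U_k=\frac{\cos ks-\cos k\si}{\cos s-\cos\si}=\frac{\sin kx}{\sin x}\,\frac{\sin ky}{\sin y}.
\]
Since $\om=\sin x\cos y-\cos x\sin y$,
\[
\om U_k=\sin kx\,\cos y\,\frac{\sin ky}{\sin y}-\sin ky\,\cos x\,\frac{\sin kx}{\sin x}.
\]
Insert $\sin kx/\sin x=\sum_{l=0}^{k-1}\e^{\ii(k-1-2l)x}$, and likewise for $y$. Then $U_k$ and $\om U_k$ become combinations of exponentials $\e^{\ii(\mu x+\nu y)}$ with $|\mu|,|\nu|\le k$ and $\mu\equiv\nu\pmod2$. The moduli of the coefficients add up to at most $k^2$ and $2k$, respectively. Each exponential is a Fourier mode in $(\si,s)$, with
\[
1+\tfrac12|\mu+\nu|+\tfrac12|\mu-\nu|=1+\max(|\mu|,|\nu|)\le k+1.
\]
Hence $\|U_k\|_\cA\le3(k+1)^\al$, and the series for $b_a$ converges in $\cA$.

For distinct $\si,s\in[0,\pi]$, Cauchy's mean value theorem gives $b_a(\si,s)=a'(\xi)/(2\sin\xi)$ with $\xi$ strictly between them. By the simple-loop conditions this quotient has a positive lower bound on $(0,\pi)$. Evenness is clear from the definition, and the remaining assertions follow by continuity.
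\end{proof}

From now on, $a=f+\be g$ and $b=b_a=b_f+\be b_g$. By Lemma~\ref{lm:alg}, the functions
\begin{equation}\label{eq:smooth}
\log b=\int_0^1\frac{b-1}{1+t(b-1)}\dd t,\qquad \theta=H\log b,\qquad S=\e^{\ii\theta}
\end{equation}
are $C^\infty$ functions of $\be\in[0,1]$ with values in $\cA$. In particular, their norms are bounded in $\be$. The function $\theta$ is real and odd in $\si$, so $\eta(s)=\theta(s,s)$ is real and vanishes at $0$ and $\pi$.

\begin{lemma}\label{lm:eig}
There are $n_0$ and $C$, depending only on $\al,f,g$, with the following property. For $n\ge n_0$, $\be\in[0,1]$, and $1\le j\le n$, we have $\la_j(T_n(a))=a(s_j)$, where $s_j\in(0,\pi)$ and
\begin{equation}\label{eq:quant}
(n+1)s_j+\eta(s_j)+R_j=\pi j,\qquad (h+\sin s_j)|R_j|\le Ch^{\al-1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $N=n+1$ and $z=\e^{\ii\si}$. For fixed $s\in[0,\pi]$ we regard $b,\theta,S$ as functions of $\si$. We work in the real Banach algebra of series $\sum u_kz^k$ with real coefficients and norm $\|u\|_0=\sum|u_k|$. In it, complex conjugation replaces $z^k$ by $z^{-k}$. Let $P$ be the projection that keeps only the negative powers, and let $W_+$ be the subalgebra $\ker P$.

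Since $\log b$ is real and even, $\log b+\ii\theta\in W_+$. Therefore $p=\exp\frac12(\log b+\ii\theta)$ satisfies
\[
p,\ p^{-1}\in W_+,\qquad b=p\bar p,\qquad S=p/\bar p .
\]

\emph{Step 1: a Neumann series.} Put $\de(s)=\|P(z^NS)\|_0$. In terms of the Fourier coefficients of $S$ on $\bT^2$,
\[
\de(s)\le\sum_{k<-N}\sum_l|\hat S_{k,l}|\le h^{\al-2}\|S\|_{\al-2}.
\]
The same estimate for $\om S$ gives $\de(s)\sin s\le h^{\al-1}\|\om S\|_{\al-1}$. Hence
\begin{equation}\label{eq:tail}
(h+\sin s)\,\de(s)\le h^{\al-1}\|S\|_\cA .
\end{equation}
The double sum above is continuous in $\be$ and decreases to $0$ as $N\to\infty$. By Dini's theorem there is $n_0$ such that $\de(s)\le\frac13$ for all $s,\be$ and $n\ge n_0$.

For $v\in W_+$ we have $P(z^NSv)=P\big(P(z^NS)\,v\big)$. Thus the operator $Kv=\overline{P(z^NSv)}$ on $W_+$ has norm at most $\de(s)$. For $\eps=\pm1$, the series $v=\sum_{k\ge0}(\eps K)^k1$ therefore converges in $W_+$, and
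\begin{equation}\label{eq:v}
\bar v=1+\eps P(z^NSv),\qquad \|v-1\|_0\le\tfrac32\de(s)\le\tfrac12 .
\end{equation}
The map $s\mapsto S(\cdot,s)$ is continuous in the norm $\|\cdot\|_0$, so $K$ and $v$ depend continuously on $s$.

\emph{Step 2: exact eigenvectors.} Define
\[
q=\frac{\bar v}{p}-\eps z^N\frac{v}{\bar p}.
\]
By \eqref{eq:v}, $pq=\bar v-\eps z^NSv$ contains no negative powers, so $q\in W_+$. Also $z^N\bar q=-\eps q$, so $q$ contains no powers above $z^N$. Thus $q$ is a real polynomial of degree at most $N$. On the other hand,
\begin{equation}\label{eq:gap}
bq=\overline{pv}-\eps z^Npv
\end{equation}
contains none of the powers $z,\dots,z^n$. Its constant term is that of $pv$, which is nonzero because $p$ and $v$ are invertible in $W_+$. Hence $q\ne0$.

Let $R_\eps(s)$ be twice the principal argument of $v$ at $\si=s$, and set
\[
G_\eps(s)=Ns+\eta(s)+R_\eps(s).
\]
At $\si=s$ we have $pq=\bar v\,(1-\eps\e^{\ii G_\eps(s)})$. Suppose that $0<s<\pi$ and $G_\eps(s)=\pi j$, with $\eps=(-1)^j$. Then the real polynomial $q$ vanishes at the two distinct points $\e^{\pm\ii s}$, and so
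\[
q=(2\cos s-z-z^{-1})\,u,\qquad u=\sum_{k=1}^nu_kz^k\ne0 .
\]
By the definition of $b$, we have $(a-a(s))u=bq$. By \eqref{eq:gap}, the coefficients of $z,\dots,z^n$ in this product vanish. This says exactly that $(u_1,\dots,u_n)$ is an eigenvector of $T_n(a)$ with eigenvalue $a(s)$.

\emph{Step 3: counting.} By \eqref{eq:v}, the function $R_\eps$ is continuous and
\begin{equation}\label{eq:R}
|R_\eps(s)|\le2\arcsin\big(\tfrac32\de(s)\big)\le\pi\de(s)\le\tfrac\pi3 .
\end{equation}
It vanishes at $0$ and $\pi$, because $v$ is real and positive at $z=\pm1$. Thus $G_\eps(0)=0$ and $G_\eps(\pi)=N\pi$. For $1\le j\le n$, the equation $G_{(-1)^j}(s)=\pi j$ therefore has a smallest solution $s_j\in(0,\pi)$.

Since $|G_1-G_{-1}|<\pi$, we have $G_{(-1)^j}(s_{j+1})>\pi j$ for $j<n$. The intermediate value theorem then gives $s_j<s_{j+1}$. Hence $a(s_1)<\dots<a(s_n)$ are $n$ distinct eigenvalues of $T_n(a)$, and $\la_j(T_n(a))=a(s_j)$. With $R_j=R_{(-1)^j}(s_j)$, the bound in \eqref{eq:quant} follows from \eqref{eq:tail} and \eqref{eq:R}.
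\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unif}]
By \eqref{eq:smooth} and Lemma~\ref{lm:alg}, the functions
\[
c_0=a\in W^\al,\qquad c_1=-2(\om b\theta)|_{\si=s}\in W^{\al-1},\qquad \eta=\theta|_{\si=s}\in W^{\al-2}
\]
are $C^\infty$ in $\be$ with values in the indicated spaces. For $2\le\ell\le m$ we have $W^{\al-2}\subset W^{\al-\ell}$. Induction in \eqref{eq:rec} therefore shows that $c_\ell$ is $C^\infty$ in $\be$ with values in $W^{\al-\ell}$. In particular, all these norms are bounded in $\be$.

Let $n\ge n_0$, and abbreviate $s=s_j$, $R=R_j$. Equation \eqref{eq:quant} reads
\[
d_{j,n}=s+h\,(\eta(s)+R),
\]
and $\eta(s)+R$ is bounded because $\al\ge2$. Expand each $c_\ell(d_{j,n})$ about $s$ by \eqref{eq:taylor}, with $r=\al-\ell$, and collect the powers of $h$:
\[
\sum_{\ell=0}^mh^\ell c_\ell(d_{j,n})
=a(s)+\sum_{\ell=1}^mh^\ell\sum_{k=0}^\ell\frac{(\eta(s)+R)^k}{k!}\,c_{\ell-k}^{(k)}(s)+O(h^\al).
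\]
Each inner sum is a polynomial in $R$ with bounded coefficients, and it vanishes at $R=0$ by \eqref{eq:rec}. So it is $O(|R|)$. For $\ell=1$ it equals $a'(s)R=O(|R|\sin s)$. By \eqref{eq:quant}, the double sum is therefore
\[
O\big(h|R|\sin s+h^2|R|\big)=O(h^\al).
\]
As $a(s)=\la_j(T_n(a))$, this proves \eqref{eq:unif} for $n\ge n_0$. For $n<n_0$ it suffices to enlarge the constant, since the eigenvalues and the $c_\ell$ are uniformly bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:h}]
Take $\be=h$ in \eqref{eq:unif}, and expand $c_\ell$ in $\be$ at $0$ to order $m-\ell$. The total error is $O(h^{m+1})=O(h^\al)$, and the coefficients are those in \eqref{eq:coef}. We have $\partial_\be a=g$ and $\partial_\be\eta=H(b_g/b)|_{\si=s}$. The latter equals $\psi$ at $\be=0$, so \eqref{eq:c12} gives the stated $\Psi_1$ and $\Psi_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hh}]
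Take $\be=h^h=\e^t$ in \eqref{eq:unif}, where $t=h\log h\in[-1,0]$. Expand $c_\ell(\cdot,\e^t)$ in $t$ at $0$ to order $m-\ell$. The total error is $O(|h\log h|^{m+1})$, which is $O(h^\al)$ because $m+1>\al$. The coefficients are those in \eqref{eq:coef}. At $t=0$ we have $\partial_ta=\partial_t^2a=g$ and $\partial_t\eta=\varphi$, so \eqref{eq:c12} gives the five stated formulas.
\end{proof}

\section{Two examples}\label{sec:ex}

The first example checks the sign of the phase. For $0<\rho<1$ let $D(\si)=|1-\rho\e^{\ii\si}|^2$. The test symbol of \cite[Section 4]{BS21} and its quotient are
\[
f(\si)=\frac{(1+\rho)^2}{2}\,\frac{1-\cos\si}{D(\si)},\qquad
b_f(\si,s)=\frac{(1-\rho^2)^2}{4D(\si)D(s)}.
\]
From $-\log D(\si)=2\sum_{k\ge1}\rho^k\cos(k\si)/k$ we obtain
\[
\eta_f(s)=2\sum_{k\ge1}\frac{\rho^k\sin ks}{k}=2\arctan\frac{\rho\sin s}{1-\rho\cos s},
\]
which is the closed form given there. For $\be=0$, the function $S=(1-\rho z^{-1})/(1-\rho z)$ has no powers below $z^{-1}$. Thus $\de=0$ and $v=1$, and the equation $(n+1)s_j+\eta_f(s_j)=\pi j$ is exact for every $n$. For $n=1$ it gives $\cos s_1=\rho$ and $f(s_1)=(1+\rho)/2$, which is indeed the only entry of $T_1(f)$.

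The second example explains the factor $\sin s$ in the definition of $\cA$. The symmetric symbol
\[
f(\si)=|2\sin(\si/2)|^2+|2\sin(\si/2)|^3
\]
has Fourier coefficients $O(k^{-4})$ and belongs to $\SL^2$. However, $b_f(\si,0)=1+|2\sin(\si/2)|$ is not $C^1$. So the inclusion $b_f(\cdot,s)\in W^{\al-1}$ for all $s\in[0,\pi]$, invoked in the proof of \cite[Lemma 3.1]{BS21}, requires more than the hypotheses stated there. Our proof does not use it. The weaker bound for $R_j$ near $0$ and $\pi$ is compensated by the vanishing of $a'$ at those points.

\section{Conclusions and Perspectives}\label{sec:final}

For symmetric symbols in $\SL^\al$ with $\al\ge2$, both superposition theorems follow from one expansion that is uniform in the mixing parameter. The dependence of the symbol on $n$ enters only in the final substitution. Theorem~\ref{th:unif} therefore applies equally to $T_n(f+\be_ng)$ for any sequence $\be_n\in[0,1]$.

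The argument uses evenness to obtain the single equation \eqref{eq:v}, and nondegenerate extrema to obtain $b>0$. It would be natural to look for a version for non-even symbols, with a pair of coupled equations. Nondegeneracy cannot simply be dropped, since the uniform expansion fails at order four for $(2-2\cos\si)^2$; see \cite[Theorem 1.1]{BBGM18}.

\end{document}
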